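# What Do Hidden Parameters Cost? Last-Iterate Privacy Bounds for Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Private block coordinate descent adds noise to the parameters it releases and updates the remaining, hidden parameters by noiseless block minimization. We ask what these hidden parameters cost in privacy when only the last iterate is published. For strongly convex losses, one hidden block costs nothing: the privacy loss is bounded uniformly in the number of epochs $K$. We prove that two hidden blocks can remove all amplification. The composition bound is then exactly tight, even for smooth, jointly convex losses with one released coordinate. For quadratic losses and full batches, we determine the worst-case privacy loss up to universal constants. With $s\ge2$ hidden blocks it grows as $s^2\log K$. With mini-batches it can grow linearly in $K$. Sweeping the hidden blocks forward and then backward removes the dependence on $s$ and reduces the mini-batch loss to $O(\log^2K)$, and the exponent $2$ cannot be lowered.

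## 1 Introduction

The composition theorem charges a private learning algorithm for every pass over the data. Under the hidden state assumption, only the final model is observed, and this charge can be far too high. For smooth, strongly convex losses, the privacy loss of noisy gradient descent stays bounded however long it runs [Chourasia et al., 2021, Ye and Shokri, 2022, Bok et al., 2024].

Chen and Liu [2025] propose to carry this guarantee over to problems with several blocks of variables. Their algorithm, DP-MBCD, has two kinds of parameters. *Released* parameters take noisy gradient steps. *Hidden* parameters, such as the activations of a lifted network, are minimized one block at a time without noise and are discarded after training. Since they are never published, the hidden parameters are assigned no privacy cost.

However, one sweep over several hidden blocks does not solve the hidden problem. The result depends on where the sweep started, so the hidden parameters remember earlier iterates and can feed them back into the released model. This leads to our question: *how much privacy does this memory cost?*

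We measure privacy by the *effective number of epochs* $\Lambda_K$, the worst-case privacy loss after $K$ epochs divided by that of one noisy step. Let $\kappa=L/\mu$ be the condition number of the released block, and let $\tau=1/(\eta\mu)$ for step size $\eta$. Table 1 gives the answer.

| Loss and batches | One hidden block (known) | $s\ge2$, forward sweep | $s\ge2$, symmetric sweep |
|---|---|---|---|
| Convex, any batches | $\le2\tau$ | exactly $K$ | exactly $K$ |
| Quadratic, full batch | $\le2\tau$ | $\Theta(s^2\kappa\tau\log K)$ | $\Theta(\kappa\tau\log K)$ |
| Quadratic, mini-batch | $\le2\tau$ | $\Theta(K)$ | $O(\log^2K)$, optimal exponent |

Table 1: $\Lambda_K$ for large $K$. The theorems state the parameter ranges.

Our contributions are the following.

- We show that two hidden blocks make composition exactly tight for jointly convex losses (Theorem 4.1). In particular, the accountant of Chen and Liu [2025] does not hold as stated.
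- We give an accountant for quadratic losses that assumes nothing about how fast the hidden parameters converge. For full batches it is tight, up to universal constants, simultaneously in $K$, $s$, $\kappa$ and $\eta$ (Theorem 4.4).
- We show that, with mini-batches, the order of the hidden updates decides between linear and polylogarithmic privacy loss (Theorem 4.5).

**Terminology and Notation.** Privacy loss means the Rényi divergence $R_\alpha$, and every result holds for every order $\alpha>1$. Norms are Euclidean or spectral, $t_+=\max(t,0)$, and $\mathbf i$ is the imaginary unit. Constants $c,C>0$ may change from line to line. Appendix A lists the main symbols.

## 2 Related Works

**Hidden State Assumption.** Amplification by iteration is due to Feldman et al. [2018]. Time-uniform bounds for convex losses appear in Chourasia et al. [2021], Ye and Shokri [2022] and Altschuler and Talwar [2022], and Bok et al. [2024] obtain the exact strongly convex bound. Chien and Li [2024] relax convexity and smoothness on bounded domains. In these analyses the whole state of the algorithm receives noise.

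**Noiseless Variables.** The closest positive result is that of Chan et al. [2023] for ADMM. Their dual variable receives no noise, but two consecutive primal noise vectors suffice to mask the full state. Our hidden state may have any dimension and may converge arbitrarily slowly, and we do not attempt to mask it. Private alternating least squares [Chien et al., 2021] has noiseless user embeddings and is analyzed by composition.

**Failure of Amplification.** Annamalai [2024] and Nasr et al. [2024] construct non-convex objectives whose last iterate encodes the trajectory. Theorem 4.1 shares their idea of accumulating a sufficient statistic. It does so with jointly convex, smooth losses, for which the construction is impossible without hidden parameters.

**Products of Projections.** A sweep on a quadratic loss is a product of orthogonal projections. Such products are Ritt operators and satisfy square function estimates [Delyon and Delyon, 1999, Le Merdy, 2014, Badea and Seifert, 2016]. Lemma 4.3 is a version with an explicit constant. A related square-root-of-logarithm law governs the path length of gradient descent on quadratics [Gupta et al., 2021]. Our lower bounds use three classical devices: the phase acquired around a loop of projections [Pancharatnam, 1956], rotation by many nearby projections (see Kopecká and Paszkiewicz [2017]), and Cauchy–Toeplitz matrices [Böttcher and Silbermann, 1999].

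## 3 Preliminary

### 3.1 Released and Hidden Parameters

The records are split into $q$ batches of equal size, visited in a fixed cyclic order. Every record owns hidden parameters, divided into $s$ blocks. The average loss of batch $j$ is $f_j(\theta,\phi_1,\dots,\phi_s)$, where $\phi_i$ collects the $i$-th hidden blocks of its records. We study DP-MBCD with one released block, constant noise and no proximal term.

**Algorithm 1** DP-MBCD with one released block

1. Initialize $\theta$ and all hidden parameters independently of the data.
2. For each epoch $k=0,\dots,K-1$ and each batch $j=0,\dots,q-1$:
   - For $i$ in sweep order, set $\phi_i\leftarrow\arg\min_{\phi_i}f_j$.
   - Set $\theta\leftarrow\theta-\eta\nabla_\theta f_j+\xi_{k,j}$, with fresh noise $\xi_{k,j}\sim\mathcal N(0,\sigma^2I)$.
3. Release the final value $\theta_{\rm out}$.

The *forward* sweep order $1,\dots,s$ is that of Chen and Liu [2025]. The *symmetric* order is $1,\dots,s,\dots,1$.

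**Assumption 3.1 (Losses).** Let $0<\mu<L$ and $0<\eta\le1/L$. Each $f_j$ is continuously differentiable, $f_j-\frac\mu2\|\theta\|^2$ is jointly convex, and $\nabla_\theta f_j$ is $L$-Lipschitz in $\theta$. Every hidden block minimization has a unique solution.

**Assumption 3.2 (Sensitivity).** The datasets $D,D'$ differ in one record, which lies in batch $j_0$. Feed any common sequence of $K$ values of $\theta$ to the two versions of this batch, each updating its own hidden parameters. In every epoch, the resulting gradients differ by at most $S_g$ in norm.

Write $\beta=\eta L$ and $\rho=1-\eta\mu$. For fixed $\mu,L,\eta,q,s$ and sweep order, define

$$\Lambda_K=\sup\ \frac{2\sigma^2}{\alpha\eta^2S_g^2}\,R_\alpha\big(\theta_{\rm out}(D)\,\|\,\theta_{\rm out}(D')\big).\tag{1}$$

The supremum is over dimensions, initializations and pairs satisfying both assumptions. Its restriction to quadratic losses is $\Lambda_K^{\rm quad}$. Composition [Mironov, 2017] gives $\Lambda_K\le K$.

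If $s=1$, Algorithm 1 is noisy gradient descent on the functions $\min_\phi f_j(\cdot,\phi)$, which are $\mu$-strongly convex and $L$-smooth. The analysis of Bok et al. [2024] then gives $\Lambda_K\le(1+\rho)/(1-\rho)\le2\tau$. From now on, $s\ge2$.

### 3.2 Case Study: Where Hidden Blocks Arise

**Per-user effects.** Let a user's loss be $\frac\mu2\|\theta\|^2+\frac12\|B\theta+\sum_iA_i\phi_i-y\|^2$, where the $\phi_i$ are groups of personal effects. A sweep is one round of backfitting. Replacing the response $y$ by $y'$ changes this user's gradient by at most $\|B\|\|y-y'\|$ in every epoch, so bounded responses give Assumption 3.2.

**Lifted networks.** In the lifted objective of Zeng et al. [2019], each layer contributes two hidden blocks. Take identity activations and train only the first layer, with weight decay. The objective is then jointly convex, and it is quadratic for the squared loss. Here $s$ is proportional to the depth.

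## 4 The Privacy Cost of Hidden Parameters

### 4.1 Convex Losses

**Theorem 4.1 (No amplification).** *For all $K,q\ge1$, $s\ge2$, all $\mu,L,\eta$ as in Assumption 3.1, and either sweep order,*
$$\Lambda_K=K.$$
*The supremum is approached with scalar $\theta$, piecewise quadratic losses, at most three hidden scalars per record, and batch losses that differ by the linear term $S_g\theta$.*

*Proof Sketch.* The two hidden blocks move in turn along a convex valley. Their position counts the epochs and stores the sum of the past iterates, while exerting no force on $\theta$. In the last epoch they activate a squared hinge that adds a multiple of this sum to $\theta$. This returns everything that strong convexity had erased. Appendix C.1 gives the proof.

In these examples, the $\theta$-step with the hidden parameters frozen is a $\rho$-contraction. For $q\ge2$ and constant noise, the accountant of Chen and Liu [2025, Theorem 4.6 with Lemma C.3] therefore returns a bound uniform in $K$, which Theorem 4.1 rules out. Their argument pushes both runs through the same map. The actual map depends on hidden values that differ between the runs.

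### 4.2 Privacy Accounting for Quadratic Losses

For quadratic losses every update is affine, so

$$\theta_{\rm out}=\bar\theta+\sum_{k<K}\sum_{j<q}h_{k,j}\,\xi_{K-1-k,j}\tag{2}$$

with $\bar\theta$ deterministic. The *response matrices* $h_{k,j}$ depend on the Hessians of the losses and not on $K$. They control privacy from both sides.

**Lemma 4.2 (Accountant).** *Let $D$ have quadratic losses satisfying Assumption 3.1.*

*(a) Let $D'$ be any neighbor satisfying Assumption 3.2, not necessarily quadratic or convex. For every integer $k_0\le K$ with $k_0q\ge1/\beta$, the normalized divergence in (1), in either direction, is at most*
$$\Big(\sqrt{k_0}+4\sqrt\beta\,\ell\Big)^2,\qquad \ell=\sup_{\|v\|=1}\sum_{k_0\le k<K}\|h_{k,j_0}^\top v\|.$$

*(b) Let $\Sigma=\sum_{k<K}\sum_jh_{k,j}h_{k,j}^\top$. For any $j_0$ and any vectors with $\|u_k\|\le1$,*
$$\Lambda_K^{\rm quad}\ge\Big\|\Sigma^{-1/2}\sum_{k<K}h_{k,j_0}u_k\Big\|^2.$$
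*In particular, $\Lambda_K^{\rm quad}\ge\big(\sum_{k<K}\|h_{k,j_0}^\top v\|\big)^2/v^\top\Sigma v$ for every $v\neq0$.*

The proof is in Appendix C.2. The responses have no uniform geometric decay rate, because the hidden problem may be arbitrarily ill-conditioned. We use the following estimate instead, proved in Appendix C.3.

**Lemma 4.3 (Square function).** *If $N$ is a product of $m$ symmetric matrices with spectra in $[0,1]$, then for every $x$,*
$$\sum_{k\ge0}(k+1)\|N^k(I-N)x\|^2\le m(m+1)\|x\|^2.$$

**Theorem 4.4 (Full batches).** *Let $q=1$, $s\ge2$ and $\kappa\ge2$. Put $K_*=s^2\kappa\tau$ for forward sweeps and $K_*=4\kappa\tau$ for symmetric sweeps. There are universal constants $c,C$ such that, for every $K\ge1$,*
$$c\,K_*\log\Big(1+\frac K{K_*}\Big)\le\Lambda_K^{\rm quad}\le C\,K_*\log\Big(1+\frac K{K_*}\Big).$$

*Proof Sketch.* The responses are increments along an orbit of a product of relaxed projections, so Lemmas 4.2 and 4.3 give the upper bound. Conversely, $s$ hidden blocks can maintain a moving average of $\theta$ that rotates through an angle of order $s$ before it decays. This leaks order $K_*$ at any chosen time scale beyond $K_*$. We place one such average at each dyadic scale. The details are in Appendix C.4.

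Thus composition is tight up to a constant for the first $K_*$ epochs. After that, each doubling of the run length costs order $K_*$ more.

### 4.3 Mini-Batches and the Sweep Order

**Theorem 4.5 (Mini-batches).** *Let $s\ge2$.*

*(a) For forward sweeps with $\kappa\ge30$ and $q\eta L\ge28$, there is $c=c(\mu,L,\eta,q)>0$ such that $\Lambda_K^{\rm quad}\ge cK$ for all $K$.*

*(b) For symmetric sweeps there is a universal $C$ such that, for all parameters,*
$$\Lambda_K^{\rm quad}\le C\kappa\,(1+\tau/q)^2\log^2(1+K).$$

*(c) For symmetric sweeps and every $\epsilon>0$, there are fixed $q,\mu,L$, with $\eta=1/L$, such that $\Lambda_K^{\rm quad}\ge(\log K)^{2-\epsilon}$ for all large $K$.*

*Proof Sketch.* Each batch acts on the sequence of iterates as a linear filter. After a forward sweep this filter can have gain above one, and a chain of batches can sustain an undamped response. After a symmetric sweep it is contractive on a complex sector wider than a half-plane, which forces $\|h_{k,j}\|=O(1/k)$. For (c), the batches implement a non-symmetric matrix whose finite sections make the contributions of different time scales reinforce each other. See Appendix C.5.

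## 5 Discussion and Future Works

**Consequences for Algorithm Design.** Solving the hidden problem jointly restores a bounded privacy loss for convex problems. When that is too expensive and the loss is quadratic, a symmetric sweep gives a polylogarithmic loss with fewer than twice as many hidden updates. For $q\ge\tau$, the noise variance needed for a given privacy level is then $O(\kappa\log^2K)$ times that of a single step. Composition requires a factor $K$.

**Scope of the Lower Bounds.** The hard instances depend on $K$ and use large linear coefficients in the hidden variables, although their gradient sensitivity is $S_g$. They show what can be deduced from Assumptions 3.1 and 3.2. They do not show that any particular trained network leaks this much.

**Further Extensions.** The exponent $2$ in Theorem 4.5(c) is approached as $q$ and $\kappa$ grow, and we have not determined the exponent for fixed parameters. Forward sweeps with mini-batches outside the range of Theorem 4.5(a) also remain open, as does random reshuffling.

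## 6 Conclusion

Parameters that are never released still affect last-iterate privacy, because they carry information between epochs. For convex losses, two hidden blocks can cost the entire benefit of hiding the iterates. For quadratic losses most of the benefit survives if batches are full or sweeps are symmetric, but the worst-case privacy loss is no longer bounded in time.

## A Notation Table

| Symbol | Meaning |
|---|---|
| $K,\ q,\ s$ | Numbers of epochs, batches and hidden blocks |
| $\kappa,\ \tau$ | $L/\mu$ and $1/(\eta\mu)$ |
| $\beta,\ \rho$ | $\eta L=\kappa/\tau\in(0,1]$ and $1-1/\tau\in(0,1)$ |
| $h_{k,j}$ | Response matrices in (2), written $h_k$ when $q=1$ |
| $M_j,\ \Phi_j,\ H_j$ | Sweep matrix and transfer functions in (3)–(5) |

## B Transfer Functions and Constructions

All constructions specify batch losses and start from zero. A batch loss is realized by giving that loss to every record in the batch. A change of a linear term is realized by changing it in one record, multiplied by the batch size. This is valid for terms linear in $\theta$ and, by linearity, for all linear terms of a quadratic loss. Unused hidden blocks are empty.

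### B.1 Transfer Functions

A quadratic loss satisfying Assumption 3.1 has the form
$$f_j=\tfrac\mu2\|\theta\|^2+\tfrac12\Big\|B_j\theta+\sum_iA_{j,i}\phi_i\Big\|^2+\text{affine},\qquad B_j^\top B_j\preceq(L-\mu)I.$$
To compute responses, drop the affine terms and start from zero. Minimizing over $\phi_i$ multiplies the residual $B_j\theta+\sum_iA_{j,i}\phi_i$ by the orthogonal projection $Q_i$ onto $(\operatorname{range}A_{j,i})^\perp$. A forward sweep multiplies it by $M_j=Q_s\cdots Q_1$. A symmetric sweep multiplies it by $M_j=(Q_s\cdots Q_1)^\top(Q_s\cdots Q_1)$, which is symmetric with spectrum in $[0,1]$.

If batch $j$ receives $\theta_k$ in epoch $k$, its residual after the sweep and its gradient are
$$r_k=M_j\big(r_{k-1}+B_j(\theta_k-\theta_{k-1})\big),\qquad \mu\theta_k+B_j^\top r_k,\tag{3}$$
where $r_{-1}=0$ and $\theta_{-1}=0$. Its gradient step therefore multiplies the series $\sum_k\theta_kx^k$ by
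$$\begin{aligned}\Phi_j(x)&=\rho I-\eta(1-x)B_j^\top(I-xM_j)^{-1}M_jB_j\\&=\rho I-\eta B_j^\top B_j+\eta B_j^\top(I-xM_j)^{-1}(I-M_j)B_j.\end{aligned}\tag{4}$$
The output of batch $q-1$ enters batch $0$ one epoch later. Hence
$$H_j(x):=\sum_kh_{k,j}x^k=(I-x\Phi_{q-1}\cdots\Phi_0)^{-1}\,\Phi_{q-1}\cdots\Phi_{j+1}.\tag{5}$$

### B.2 A Rotating Moving Average

Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega=e^{2\pi\mathbf i/s}$, $t\in[0,1]$ and $v_i=(\sqrt{1-t},\sqrt t\,\omega^i)\in\mathbb C^2$. Let $v_i^\perp$ be a unit vector orthogonal to $v_i$ in the Hermitian inner product. For $\theta,\phi_i\in\mathbb C$ and $\gamma=L-\mu$, take
$$f=\tfrac\mu2|\theta|^2+\tfrac\gamma2\Big\|\theta v_s+\sum_i\phi_iv_i^\perp\Big\|^2.$$
Here $Q_i$ projects onto $\mathbb Cv_i$, and $v_{i+1}^*v_i=1-t(1-\bar\omega)$ cyclically. So a forward sweep has
$$Mv_s=(1-\delta)v_s,\qquad \delta=1-\big(1-t(1-\bar\omega)\big)^s,$$
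and (4) becomes
$$\Phi(x)=1-\beta+\frac{\eta\gamma\delta}{1-x+x\delta}.\tag{6}$$
For symmetric sweeps, use the construction with $s=2$ and $\theta v_1$ in place of $\theta v_s$. Then $Mv_1=(1-2t)^2v_1$, so (6) holds with the same $\delta$. In this case all variables may be taken real, and every $\delta\in[0,1]$ is available.

**Lemma B.1 (One time scale).** *Let $q=1$, $\kappa\ge2$, $\varsigma=\sin(\pi/s)$ and $K_0=\kappa^2/(\beta\varsigma^2)$. For every integer $n\ge100K_0$ there is a choice of $t$ with*
$$\sum_{n\le k<2n}|h_k|\ge\frac{\kappa}{200\beta\varsigma},\qquad\sum_{k\ge0}|h_k|^2\le\frac{17}\beta.$$

*Proof.* Put $r=\kappa/(\varsigma n)\le\beta\varsigma/200$ and $t=r/(2s\varsigma)$. The number $\delta_0=st(1-\bar\omega)$ satisfies
$$|\delta_0|=r,\qquad\operatorname{Re}\delta_0=\varsigma r,\qquad|\delta-\delta_0|\le e^r-1-r\le r^2.$$
By (5) and (6),
$$H(x)=\frac{1-(1-\delta)x}{(1-(1-a_1)x)(1-(1-a_2)x)},\qquad a_1+a_2=\beta+(1-\eta\gamma)\delta,\quad a_1a_2=\frac{\beta\delta}\kappa.$$
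Order the roots so that $|a_1|\le|a_2|$. Then $|a_2|\ge0.49\beta$, so $|a_1|\le1.03r$ and $|a_2-\beta|\le3r$. It follows that
$$|\kappa a_1-\delta_0|=|\beta\delta/a_2-\delta_0|\le5r^2/\beta\le\varsigma r/40.$$
Thus $|\operatorname{Re}a_1-1/n|\le1/(40n)$ and $|a_1|\le1.025\,r/\kappa$. Since $\varsigma^2n\ge400$, we obtain
$$1-3/n\le|1-a_1|^2\le1-1/n,\qquad|1-a_2|\le1-\beta/2.$$
Partial fractions give $h_k=A(1-a_1)^k+(1-A)(1-a_2)^k$ with $A=(\delta-a_1)/(a_2-a_1)$. The estimates above and $\kappa\ge2$ give $r/(3\beta)\le|A|\le2r/\beta\le1$. Using $\beta n\ge400$,
$$\sum_{n\le k<2n}|h_k|\ge\frac{e^{-4}nr}{3\beta}-\frac4\beta e^{-\beta n/2}\ge\frac\kappa{200\beta\varsigma},\qquad\sum_k|h_k|^2\le\frac{8r^2n}{\beta^2}+\frac{16}\beta\le\frac{17}\beta.\qquad\square$$

## C Privacy Loss Analysis

### C.1 Proof of Theorem 4.1

Only the lower bound needs proof. Rényi divergence is invariant under a common invertible affine map. It is also jointly lower semicontinuous under weak convergence [van Erven and Harremoës, 2014, Theorem 19]. So it suffices to obtain $\mathcal N(0,K\sigma^2)$ and $\mathcal N(-K\eta S_g,K\sigma^2)$ as limits of the two outputs after a common affine normalization.

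**A recording loss.** Fix a gain $G\ne0$ with sign $e$, a number $0<\gamma\le(L-\mu)/2$ and a large number $T$. Put $a=2|G|/(\eta\gamma)$. With hidden blocks $\phi_1=(y,p)$ and $\phi_2=z$, let
$$\begin{aligned}f={}&\tfrac\mu2\theta^2+\tfrac\gamma2(e\theta-y)^2\\&+\gamma a^2\Big[\tfrac12(p-z-y)_+^2+\tfrac12(z-p)_+^2+\tfrac12\big(z-(2K-1)T-\theta/a\big)_+^2-T(p-y+z)\Big].\end{aligned}$$
Every term is convex, and $\partial_\theta f$ is $(\mu+2\gamma)$-Lipschitz in $\theta$. Both block problems are coercive. At a minimizer, the first-order condition in $p$, respectively $z$, forces some hinge involving that variable to be strictly active. Together with the quadratic term in $y$, this makes the minimizer unique. Thus Assumption 3.1 holds.

Feed this loss a fixed sequence $\theta_0,\dots,\theta_{K-1}$, and put $S_k=\sum_{i\le k}\theta_i$. For all large $T$, the first-order conditions give the following.

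- The first block is always set to $y=e\theta_k$ and $p=z+e\theta_k+T$.
- For $k<K-1$, the second block is set to $z=p+T=2(k+1)T+eS_k$. The third hinge is inactive, and $\partial_\theta f=\mu\theta_k$.
- For $k=K-1$, the second block is set to $z=(2K-1)T+\frac12(T+eS_k+\theta_k/a)$. The second and third hinges are active, and $\partial_\theta f=(\mu+\gamma/2)\theta_k-\frac{\gamma a}2(T+eS_k)$.

The backward half of a symmetric sweep changes neither $y$ nor $z$, so the gradients are the same for both orders.

Subtract the deterministic offset $|G|T$ from the last step, let $T\to\infty$, and then let $\gamma\to0$. In the limit, the batch performs the plain update $\theta\leftarrow\rho\theta+\xi$ in every epoch, and in the last epoch it also adds $GS_{K-1}$.

Let $D'$ differ from $D$ by the term $S_g\theta$ in batch $0$. This replaces $w_k=\xi_{k,0}$ by $w_k=\xi_{k,0}-\eta S_g$. It remains to make the output equal to $\sum_kw_k$.

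**One batch.** Take $G=\eta\mu$. The plain recursion is $\theta_{k+1}-\theta_k=w_k-\eta\mu\theta_k$, so the limiting output is $\theta_K+\eta\mu S_{K-1}=\sum_kw_k$.

**Several batches.** Give batches $0$ and $1$ recording losses with gains $G_0$ and $G_1>0$. Give the other batches the loss $\mu\theta^2/2$. Send $T\to\infty$ first in batch $1$ and then in batch $0$, subtracting the resulting offsets, which are the same for both datasets. Then let $\gamma\to0$.

Let $S^{(j)}$ be the sum of the inputs to batch $j$ under the plain recursion, so that $S^{(1)}-\rho S^{(0)}=\sum_kw_k$. After the last visit to batch $1$, the iterate exceeds its plain value by
$$\rho G_0S^{(0)}+G_1\big(S^{(1)}+G_0S^{(0)}\big).$$
For $G_0=-\rho G_1/(\rho+G_1)$, this equals $G_1\sum_kw_k$. Divide the output by $\rho^{q-2}G_1$ and let $G_1\to\infty$. The limit is $\sum_kw_k$. $\square$

### C.2 Proof of Lemma 4.2

**(a)** Index the steps by $t$, and write $h(t)$ for the coefficient of $\xi_t$ in (2).

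We first control the most recent responses. Inject a unit vector into the system (3) at rest. Let $V_l$ be the length of the path of $\theta$ after $l$ further steps, including the initial jump, so that $V_0=1$. Then $\|\theta\|\le V_l$. Since $\|M_j\|\le1$, (3) also gives $\|r\|\le\|B_j\|V_l$. The next gradient thus has norm at most $LV_l$, and $V_{l+1}\le(1+\beta)V_l$.

Consequently, each of the last $m=\lceil1/(3\beta)\rceil$ steps has $\|h(t)-I\|\le e^{1/3}-1<1/2$. The sum $G$ of these $m$ matrices satisfies $\|G^{-1}\|\le2/m$. These steps lie within the last $k_0$ epochs.

The run on $D'$ equals the run on $D$ with $\xi_t$ replaced by $\xi_t-\eta u_t$, where $u_t$ is the gradient difference of Assumption 3.2 along the realized trajectory. The vector $u_t$ is a function of the earlier noise, vanishes outside batch $j_0$, and has norm at most $S_g$. Let
$$Y=-\eta\sum_th(t)u_t,$$
with the sum over the first $K-k_0$ epochs. By duality, $\|Y\|\le\eta S_g\ell$. Define
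$$a_t=-\eta u_t\,\mathbf 1\{t\text{ in the last }k_0\text{ epochs}\}+G^{-1}Y\,\mathbf 1\{t\text{ in the last }m\text{ steps}\}.$$
Then $\theta_{\rm out}(D')=\bar\theta+\sum_th(t)\tilde\xi_t$, where $\tilde\xi_t=\xi_t+a_t$.

Each $a_t$ is a function of the earlier $\xi$'s, and hence, by induction, of the earlier $\tilde\xi$'s. The norms $\|a_t\|$ are bounded by a deterministic sequence whose Euclidean norm is at most
$$\eta S_g\big(\sqrt{k_0}+2\ell/\sqrt m\big)\le\eta S_g\big(\sqrt{k_0}+4\sqrt\beta\,\ell\big).$$
Adaptive composition of Gaussian mechanisms bounds the divergence between $\tilde\xi$ and $\xi$, in either direction, by $\alpha/(2\sigma^2)$ times the square of this quantity. Post-processing gives (a).

**(b)** We build a quadratic record that produces any prescribed sequence of gradient differences. Choose distinct $\omega_1,\dots,\omega_K>0$ and put $\lambda_i=1/(1+\omega_i)$. For small $\varepsilon>0$, multiply $f_{j_0}-\frac\mu2\|\theta\|^2$ by $1-K\varepsilon^2/(L-\mu)$ and add
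$$\sum_{i=1}^K\Big(\tfrac12\|\varepsilon\theta-\psi_i+\chi_i\|^2+\tfrac{\omega_i}2\|\chi_i-y_i\|^2\Big),$$
where $\psi_i,\chi_i$ are new hidden vectors and the $y_i$ are labels. Assumption 3.1 still holds. For forward sweeps, put $\psi_i$ in block $1$ and $\chi_i$ in block $2$. For symmetric sweeps, do the reverse.

One dataset has all $y_i=0$, and its neighbor has labels of our choice. By linearity, their gradient difference is independent of the inputs, so we compute it at $\theta\equiv0$. There the updates are $\psi_i\leftarrow\chi_i$ and $\chi_i\leftarrow y_i+\lambda_i(\psi_i-y_i)$. The difference in epoch $k$ is
$$\varepsilon\sum_i(1-\lambda_i)\lambda_i^ky_i\quad\text{(forward)},\qquad\varepsilon\sum_i(1-\lambda_i)\lambda_i^{k+1}y_i\quad\text{(symmetric)}.$$
By invertibility of the Vandermonde matrix, we can make this equal to $S_gu_{K-1-k}$ for all $k<K$. Then Assumption 3.2 holds.

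The two outputs are Gaussian with a common covariance. As $\varepsilon\to0$, the response matrices converge to the original ones. So the covariance tends to $\sigma^2\Sigma\succeq\sigma^2I$, and the mean difference tends to $-\eta S_g\sum_kh_{k,j_0}u_k$. The formula for the Rényi divergence between Gaussians gives the first claim. The second follows by aligning $u_k$ with $h_{k,j_0}^\top v$ and applying Cauchy–Schwarz. $\square$

### C.3 Proof of Lemma 4.3

Write $N=(I-R_m)\cdots(I-R_1)$ with $0\preceq R_i\preceq I$. For a vector $x$, set $x^{(0)}=x$ and $x^{(i)}=(I-R_i)x^{(i-1)}$, and define
$$e_i(x)=\|R_i^{1/2}x^{(i-1)}\|,\qquad\Delta(x)=\|x\|^2-\|Nx\|^2.$$
Since $2R_i-R_i^2\succeq R_i$, we have $\sum_ie_i(x)^2\le\Delta(x)$. Also,
$$\|R_i^{1/2}y\|\le e_i(y)+\|y-y^{(i-1)}\|\le\sum_{l\le i}e_l(y).$$
Using $(I-N)x=\sum_iR_ix^{(i-1)}$ and Cauchy–Schwarz,
$$\langle(I-N)x,y\rangle\le\sum_{l\le i}e_i(x)e_l(y)\le c_m\sqrt{\Delta(x)\Delta(y)},\qquad c_m^2=\frac{m(m+1)}2.$$
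Let $d_k=N^k(I-N)x$ and $E_n=\sum_{k<n}(k+1)\|d_k\|^2$. Applying the last inequality to the pairs $(N^kx,d_k)$ gives
$$E_n\le c_m\Big(\sum_{k<n}\Delta(N^kx)\Big)^{1/2}\Big(\sum_{k<n}(k+1)^2\Delta(d_k)\Big)^{1/2}.$$
The first sum telescopes to at most $\|x\|^2$. By summation by parts, the second is at most $\sum_{k<n}(2k+1)\|d_k\|^2\le2E_n$. Hence $E_n\le2c_m^2\|x\|^2$ for every $n$. $\square$

### C.4 Proof of Theorem 4.4

**Upper bound.** Use the state $X=(\sqrt\mu\,\theta,\ B\theta+\sum_iA_i\phi_i)$ and the matrices
$$W=\begin{pmatrix}\sqrt\mu\,I\\B\end{pmatrix},\qquad Z=\mu^{-1/2}\begin{pmatrix}I&0\end{pmatrix},\qquad N=(I-\eta WW^\top)\operatorname{diag}(I,M).$$
We have $\theta=ZX$, the gradient is $W^\top X$, and one step maps $X$ to $NX+W\xi$. Thus $h_k=ZN^kW$.

Since $\operatorname{diag}(I,M)Z^\top=Z^\top$ and $W^\top Z^\top=I$, we get $(I-N)Z^\top=\eta W$. Therefore
$$h_k=\eta^{-1}ZN^k(I-N)Z^\top.$$
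Because $\eta W^\top W\preceq I$, the matrix $N^\top$ satisfies the hypothesis of Lemma 4.3, with $m=s+1$ for forward sweeps and $m=2$ for symmetric sweeps. As $\|Z\|^2=1/\mu$, every unit vector $v$ satisfies
$$\sum_k(k+1)\|h_k^\top v\|^2\le m(m+1)\tau^2\le3K_*/\beta.$$
Take $k_0=\lceil K_*\rceil$. If $K<k_0$, composition suffices. Otherwise Cauchy–Schwarz gives $\beta\ell^2\le3K_*\log(K/k_0)$, and Lemma 4.2(a) yields
$$\Lambda_K^{\rm quad}\le4K_*+96K_*\log(K/K_*).$$

**Lower bound.** For symmetric sweeps, use only two hidden blocks. In both cases, the quantity $K_0=\kappa\tau/\sin^2(\pi/s)$ of Lemma B.1 is within universal factors of $K_*$.

*Case 1: $K\ge400K_0$.* Consider all $n_i=2^i\lceil100K_0\rceil$ with $i\ge0$ and $2n_i\le K$. There are at least $c\log(1+K/K_0)$ of them. Take the direct sum of the corresponding instances of Lemma B.1.

For $k\in[n_i,2n_i)$, let $u_k$ be a unit complex number in coordinate $i$ with $h_k^{(i)}u_k=|h_k^{(i)}|$. Set $u_k=0$ for the other $k$. The matrix $\Sigma$ is block diagonal with blocks at most $(17/\beta)I$. So in Lemma 4.2(b), each coordinate contributes at least $K_0/(17\cdot200^2)$.

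*Case 2: $1600/\beta\le K<400K_0$.* Increasing $\mu$ or decreasing $s$ shrinks the class of instances. Increase $\mu$ continuously to $L/2$, and then decrease $s$ one unit at a time to $2$. This lowers $K_0$ to $4/\beta$, with jumps by factors of at most $9/4$. At some point $K/1600\le K_0\le K/400$, and Case 1 gives $\Lambda_K^{\rm quad}\ge cK$.

*Case 3: $K<1600/\beta$.* Take $f=L\theta^2/2$, for which $h_k=(1-\beta)^k\in[0,1]$. Lemma 4.2(b) gives
$$\Lambda_K^{\rm quad}\ge\sum_{k<K}h_k\ge\frac{1-e^{-\beta K}}\beta\ge cK.$$

The last two cases suffice because $K\ge K_*\log(1+K/K_*)$. $\square$

### C.5 Proof of Theorem 4.5

**(a) Forward sweeps.** Let $\theta$ be scalar and $0<\gamma\le L-\mu$. Give every batch the same loss, with residual space $\mathbb R^2$ and $B=\sqrt\gamma\,(1,0)^\top$. Let $Q_1,Q_2$ project onto the lines spanned by $v_1=(1,\sqrt3)/2$ and $v_2=(-1,\sqrt3)/2$.

Then $M^{k+1}=\frac12\,4^{-k}v_2v_1^\top$, so $B^\top M^{k+1}B=-\frac\gamma8\,4^{-k}$. By (4) and (5),
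$$\Phi(x)=\rho+\eta\gamma\frac{1-x}{8-2x},\qquad H_j=\frac{\Phi^{q-1-j}}{F_\gamma},\qquad F_\gamma(x)=1-x\Phi(x)^q.$$
The function $F_0$ has no zero in the closed unit disc. For $\gamma=L-\mu$, the hypotheses give $\Phi(1/2)^q\ge(1+\beta/28)^q\ge2$, so $F_\gamma$ has a zero in $(0,1/2]$.

By compactness, there is a least $\gamma>0$ for which $F_\gamma$ has a zero in the closed disc. Fix this $\gamma$. By Hurwitz's theorem, no zero lies in the open disc.

Let $p+1$ be the largest multiplicity of a zero on the unit circle. Partial fractions give $h_{k,j}=O(k^p)$ for every $j$, and
$$h_{k,q-1}=k^p\sum_ic_i\zeta_i^k+o(k^p),$$
with distinct $\zeta_i$ of modulus one and nonzero $c_i$. The trigonometric sum is bounded, and its mean square over $[K/2,K)$ tends to $\sum_i|c_i|^2>0$. Hence $\sum_{k<K}|h_{k,q-1}|\ge cK^{p+1}$, where $h_{0,q-1}=1$ covers small $K$. Since $\Sigma=O(K^{2p+1})$, Lemma 4.2(b) gives (a).

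**(b) Symmetric sweeps, upper bound.** Define $\psi\in(0,\pi/2)$ by $\cos\psi=\sqrt\rho$, so that $\sin\psi=\tau^{-1/2}$. Put
$$R=\rho^{-q/4},\qquad\Gamma=(1-1/R)^{-1},\qquad\Omega=\{x\ne1:\ |x|\le R,\ |\arg(1-x)|\le\pi/2+\psi\}.$$
Note that $\tau/q\le\Gamma\le1+4\tau/q$.

For $x\in\Omega$ and $\lambda\in[0,1)$,
$$\Big|\frac{1-\lambda}{1-x\lambda}\Big|=\Big|1+\frac{\lambda}{1-\lambda}(1-x)\Big|^{-1}\le\frac1{\cos\psi}.$$
For $\lambda=1$ the left side is zero. By the spectral theorem, $E_j=(I-xM_j)^{-1}(I-M_j)$ has norm at most $\rho^{-1/2}$. The second form of (4) reads
$$\Phi_j=V^\top\operatorname{diag}(I,E_j)V,\qquad V=\begin{pmatrix}(\rho I-\eta B_j^\top B_j)^{1/2}\\\sqrt\eta\,B_j\end{pmatrix},\qquad V^\top V=\rho I.$$
Thus $\|\Phi_j\|\le\sqrt\rho$ on $\Omega$, and (5) gives $\|H_j\|\le\Gamma$ there. Being rational and bounded on $\Omega$, the function $H_j$ has no pole in the closure of $\Omega$.

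Apply Cauchy's coefficient formula on $\partial\Omega$. This contour consists of an arc of radius $R$ and two segments $x=1+re^{\pm\mathbf i(\pi/2-\psi)}$, on which $|x|\ge1+r\sin\psi$. For $k\ge1$,
$$\|h_{k,j}\|\le\Gamma R^{-k}+\frac\Gamma\pi\int_0^\infty\frac{dr}{(1+r\sin\psi)^{k+1}}=\Gamma\Big(R^{-k}+\frac{\sqrt\tau}{\pi k}\Big).$$
Take $k_0=\lceil\Gamma^2\rceil$. Then $k_0q\ge\tau\ge1/\beta$ and $\sum_{k\ge k_0}R^{-k}\le\Gamma e^{-\Gamma}\le1$. If $K<k_0$, use composition. Otherwise
$$\ell\le\Gamma\Big(1+\frac{\sqrt\tau}\pi(1+\log K)\Big).$$
Since $\beta\tau=\kappa$, Lemma 4.2(a) gives $\Lambda_K^{\rm quad}\le C\kappa\Gamma^2\log^2(1+K)$.

**(c) Symmetric sweeps, lower bound.** Fix $\nu\in(0,1/2)$ with $1+2\nu>2-\epsilon$. Constants below may depend on $\nu$. Let $J$ be the largest integer with $J^{4J+4}\le K$, so that $J\ge c\log K/\log\log K$.

*Step 1: the matrix.* Define the real $J\times J$ Toeplitz matrix
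$$Y_{il}=\frac{\sin\pi\nu}{\pi(\nu+l-i)}=\frac1{2\pi}\int_0^{2\pi}e^{\mathbf i(i-l)\vartheta}e^{-\mathbf i\nu(\vartheta-\pi)}\,d\vartheta.$$
Its symbol has modulus one and real part at least $c_\nu=\cos\pi\nu$. So $\|Y\|\le1$ and $y^\top Yy\ge c_\nu\|y\|^2$ for all $y$. The matrix $U=I-c_\nu Y^\top$ therefore satisfies $\|U\|\le\sin\pi\nu<1$ and $\|U^{-1}\|\le(1-c_\nu)^{-1}$.

*Step 2: the batches.* Let $\eta=1/L$ and $q=2m+2$. Choose $m$, and then $\kappa$, so large that
$$\varrho:=\rho^q\cos^{2m}\frac\pi{2m}\ge\sin\pi\nu.$$
These choices depend only on $\nu$. Let $\theta\in\mathbb R^J\times\mathbb R^J$.

In batch $0$, give coordinate $i\le J$ the real loss of Appendix B.2 with $\delta_i=J^{-4i}$. Give each remaining coordinate the loss $L\theta_i^2/2$. By (6),
$$\Phi_0=\rho\operatorname{diag}(E(x),0),\qquad E(x)=\operatorname{diag}\Big(\frac{\delta_i}{1-x+x\delta_i}\Big)_{i\le J}.$$

Each batch $j\ge1$ has a loss $\frac12\theta^\top(LI-(L-\mu)G_j)\theta$ with $0\preceq G_j\preceq I$, so that $\Phi_j=\rho G_j$. Write $U=OP$ in polar form, with $O$ orthogonal, and take $G_1=\operatorname{diag}(P/\varrho,0)$. Put $t_l=l\pi/(2m)$ for $l=1,\dots,m$. The next $m$ matrices $G_j$ project onto the subspaces $\{(y\cos t_l,\,y\sin t_l):y\in\mathbb R^J\}$. The last $m$ project onto the subspaces $\{(Oy\sin t_l,\,y\cos t_l):y\in\mathbb R^J\}$.

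Each projection multiplies the parameter $y$ by $\cos(\pi/2m)$. Hence
$$\Phi_{q-1}\cdots\Phi_0=\operatorname{diag}(UE(x),0).$$
On the closed unit disc we have $\|E(x)\|\le1$, so every $H_j$ is bounded there by $(1-\sin\pi\nu)^{-1}$.

Take $j_0=q-1$, and write $H$ and $h_k$ for $H_{q-1}$ and $h_{k,q-1}$. Let $v=(U^\top)^{-1}\mathbf 1$, placed in the first $J$ coordinates. Then $\|v\|^2\le CJ$, and Parseval's identity gives $v^\top\Sigma v\le CJ$.

*Step 3: finite sections.* Let $P_j$ project onto the first $j$ coordinates, and let $x_j=1-J^{-4j-2}$ for $0\le j\le J$. Checking the diagonal entries gives $\|x_jE(x_j)-P_j\|\le J^{-2}$. By the resolvent identity,
$$H(x_j)^\top v=v+y^{(j)}+O(J^{-3/2}),\qquad y^{(j)}=(I-P_jU^\top)^{-1}v-v.$$
The vector $y^{(j)}$ is supported on the first $j$ coordinates, and it is the unique such solution of $c_\nu P_jYy=P_j\mathbf 1$. To solve this system, expand
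$$\prod_{i=1}^j\frac{w-i}{w-i-\nu}=1-\sum_{l=1}^j\frac{b_l}{\nu+l-w}.$$
Evaluating at $w=1,\dots,j$ shows that $y_l^{(j)}=\pi b_l/(c_\nu\sin\pi\nu)$. The residue at $w=j+\nu$ is
$$b_j=\nu\prod_{l<j}(1+\nu/l)\ge\nu\prod_{l<j}(1+1/l)^\nu=\nu j^\nu.$$
Since coordinate $j$ of $y^{(j-1)}$ is zero, $\|y^{(j)}-y^{(j-1)}\|\ge cj^\nu$.

*Step 4: summation.* The points $x_j$ increase in $(0,1)$. So for large $J$,
$$cJ^{1+\nu}\le\sum_{j=1}^J\big\|H(x_j)^\top v-H(x_{j-1})^\top v\big\|\le\sum_{k\ge0}\|h_k^\top v\|\,x_J^k.$$
Since $\|h_k\|\le C$, the terms with $k\ge K$ contribute at most $C\sqrt J\,J^{4J+2}e^{-J^2}=o(1)$. Lemma 4.2(b) now gives
$$\Lambda_K^{\rm quad}\ge cJ^{1+2\nu}\ge(\log K)^{2-\epsilon}$$
for all large $K$. $\square$
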